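\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\q}{\mathbf q}

\title{Branching Free Boundaries in Mean-Variance Stopping:\\ A Continuum of Equilibria and a Sharp Boundary Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dong and Zheng derived a system of variational inequalities for mean-variance stopping as the formal limit of an entropy regularization. In dimension one, its solutions give equilibria under an additional inequality on the free boundary. We show that these conditions do not determine a unique solution: an explicit finite horizon problem with Lipschitz coefficients and linear reward has a continuum of solutions that are equilibria. They come from a general branching theorem in dimension one. If a scalar index $M$ of a smooth nondegenerate threshold solution satisfies $M>1$ and $M\ne2$, then a second free boundary leaves the given one, backward in time, along a square-root curve. If $M<1$, no threshold solution branches off. The boundary inequality contains a constant $1/4$, and our examples cover every constant below $1/2$. The constant $1/2$ excludes branching from a nondegenerate solution among regular threshold solutions that dominate the reward. For the sale of a geometric Brownian motion with drift $\mu_0$ and volatility $\sigma_0$, the stationary solution branches if $1/3<2\mu_0/\sigma_0^2<1/2$, and no threshold solution branches from it if $0<2\mu_0/\sigma_0^2<1/3$.
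\end{abstract}

\section{Introduction}
An agent who observes a diffusion $X$, receives $f(X_\tau)$ on stopping, and has mean-variance (MV) preferences evaluates a stopping time $\tau\le T$ by
\begin{equation}\label{MV}
J(t,x;\tau)=\E_{t,x}[f(X_\tau)]-\frac\gamma2\text{Var}_{t,x}[f(X_\tau)],\qquad \gamma>0 .
\end{equation}
The variance makes this criterion time-inconsistent. Following Strotz \cite{strotz}, one looks for an equilibrium, that is, a rule from which the agent never gains by a brief deviation. Such rules are usually described by an extended Hamilton-Jacobi-Bellman (HJB) equation, see Bj\"ork et al.\ \cite{bjork}.

Pedersen and Peskir \cite{pp} study the MV sale of a geometric Brownian motion under pre-commitment and dynamic optimality. Christensen and Lindensj\"o \cite{cl} characterize stationary equilibria of one-dimensional diffusions on an infinite horizon, and find that local time produces an extra condition on the stopping boundary. Dong and Zheng \cite{dz} treat a finite horizon. They add an entropy term to \eqref{MV} and formally let its weight vanish, which leads to a system of variational inequalities for the value $V$ and the expected reward $g$ (see \eqref{VI}). They verify that a solution is an equilibrium, assuming one further inequality at the free boundary in dimension one. Luo and Yu \cite{ly} reach the closely related system with obstacle $V\ge f$ by penalization, under convergence or compactness hypotheses on the penalized solutions.

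The natural next step would be a uniqueness theorem, which would identify the limit of any of these approximations. Multiple equilibria are known on an infinite horizon \cite[Section 4.3]{cl}, and for the weaker equilibrium notion of \cite{hz}, under which stopping everywhere is always an equilibrium. On a finite horizon one might expect the opposite. The system is solved backward from terminal data, and the discrete time recursion in \cite[Section 5.2]{dz} has exactly one solution.

In this paper, we show that uniqueness fails already in dimension one, and we determine how far the boundary inequality must be strengthened to stop the mechanism responsible. Let $\mathcal L$ be the generator of $X$ and $\sigma$ its volatility. At a free boundary point, with derivatives taken from the continuation side, put
$$
a=\frac\gamma2|\sigma \partial_xf|^2-\mathcal Lf,\qquad k=\sigma\partial_x(g-f),\qquad M=-\frac{\gamma k\,\sigma\partial_xf}{a}.
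$$
The inequality of \cite{dz} turns out to be $a\ge\frac14\gamma k^2$. Consider a solution whose continuation region is bounded by one smooth curve, and which is nondegenerate in the sense of Definition \ref{def}. If $M>1$ and $M\neq2$ near a time $t_0$, we construct a second solution that agrees with it after $t_0$ and whose boundary departs like $\sqrt{t_0-t}$ (Theorem \ref{thm_branch}). For every $\kappa<1/2$, this yields an explicit model satisfying the standing assumptions of \cite{dz} with a continuum of equilibria, all obeying $a\ge\kappa\gamma k^2$ (Theorem \ref{thm_example}).

The constants in these statements cannot be improved. No threshold solution branches off if $M<1$, and if $M<2$ no branch has a boundary with H\"older exponent above $1/2$ (Theorem \ref{thm_unique}). The condition $a\ge\frac12\gamma k^2$ excludes branching from a nondegenerate solution among regular threshold solutions with $V\ge f$ (Theorem \ref{thm_select}). This condition has a simple meaning: the agent does not gain by waiting until $X$ leaves a small interval, whether or not the interval is centered at the current state (Lemma \ref{lem_window}). Our uniqueness statements compare solutions that agree at some time before $T$. They do not assert uniqueness from the terminal condition alone.

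The construction starts by magnifying the free boundary. The limit problem has a stationary solution and, when $M>1$ and $M\ne2$, a second self-similar solution with the same initial data. We continue the second one to the original problem with heat potentials and the implicit function theorem. The main point is that the symbol of the linearized operator can be computed and has no zero in the right half-plane. Self-similar solutions have been used to prove non-uniqueness for other parabolic free boundary problems, for example in \cite{gh}. The reduction of a free boundary problem to Volterra equations is classical \cite[Chapter 8]{friedman}, as is the link between square-root boundaries and the Ornstein-Uhlenbeck process \cite{breiman}.

Section 2 fixes the notions of solution and equilibrium. Section 3 proves the branching theorem and gives the example, and Section 4 proves the uniqueness results. Section 5 applies both to the geometric Brownian motion example of \cite{dz}, and Section 6 lists what remains open. The appendices contain a boundary expansion and a lemma on Hermite functions.

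\section{Mean Variance Stopping and its Threshold Solutions}
Let $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$ be one-dimensional. We work in a coordinate $y$ in which the volatility is one, and write the reward in this coordinate as $f(t,y)$.

\begin{assumption}\label{ass}
$X_t=\chi(t,Y_t)$, where $dY_t=\mu(t,Y_t)dt+dW_t$, possibly after a change of sign of $W$. The drift $\mu$ is smooth and bounded together with all its derivatives. The functions $\chi$ and $f$ are continuous on $[0,T]\times\R$ and smooth for $t<T$, with $\partial_y\chi\ne0$ and $|f|\le Ce^{C|y|}$.
\end{assumption}

Smooth means $C^\infty$, and $C$ denotes a constant that may change between occurrences. With $\A=\partial_t+\frac12\partial_{yy}+\mu\partial_y$, the system \cite[(7)]{dz} reads\footnote{In \cite[(7)]{dz} the gradient term is printed with coefficient $\gamma$. The criterion \eqref{MV} requires $\gamma/2$, since $V-\frac\gamma2g^2$ is a conditional expectation. This is also the coefficient used in \cite[Section 5.1]{dz} and in \cite{ly}.}
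\begin{equation}\label{VI}
\left\{
\begin{split}
&\min\Big\{-\Big(\A V-\frac\gamma2|\partial_yg|^2\Big),\,V+\frac\gamma2(f-g)^2-f\Big\}=0,\\
&\A g=0\ \text{ on }\C:=\Big\{V+\frac\gamma2(f-g)^2>f\Big\},\\
&g=f\ \text{ off }\C,\qquad V(T,\cdot)=g(T,\cdot)=f(T,\cdot).
\end{split}
\right.
\end{equation}
Put $a=\frac\gamma2|\partial_yf|^2-\A f$. We consider continuation regions lying above a curve. The other orientation follows by reflection.

\begin{definition}\label{def}
A threshold solution on $[t_1,T]$ is a pair $(V,g)$ of continuous functions of at most exponential growth in $y$, with a continuous curve $c$, such that
\begin{enumerate}
\item $\C=\{t<T,\ y>c(t)\}$, and on $\C$ the functions are $C^{1,2}$ with $\A g=0$ and $\A V=\frac\gamma2|\partial_yg|^2$;
\item $V=g=f$ off $\C$, and $a\ge0$ for $y\le c(t)$, $t<T$;
\item for $t<T$, $V(t,\cdot)$ and $g(t,\cdot)$ have right derivatives at $c(t)$, and $\partial_yV=\partial_yf$ there.
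\end{enumerate}
It is smooth on a compact interval $I\subset[t_1,T)$ if $c$ is smooth on $I$ and $V,g$ are smooth on $\{t\in I,\ y\ge c(t)\}$. It is regular if, for every $t\in[t_1,T)$, it is smooth on some interval $[t,t+\delta]$ with $\delta>0$. It is nondegenerate on $I$ if it is smooth on $I$ and, for $t\in I$ and $y\ge c(t)$,
\begin{equation}\label{nondeg}
a(t,c(t))>0,\qquad (V-f)(t,y)\ge C^{-1}(y-c(t))^2e^{-C(y-c(t))}.
\end{equation}
\end{definition}

Regularity is one-sided in time, like the Lipschitz hypothesis of \cite[Theorem 4.2]{dz}, which is imposed on forward parabolic cylinders. A threshold solution with $V>f$ on $\C$ also solves the system with obstacle $V\ge f$ considered in \cite[Section 5.2]{dz} and \cite{ly}.

We use the functions
$$
u=g-f,\qquad v=V-f,\qquad h=V-\frac\gamma2g^2,\qquad z=h-\Big(f-\frac\gamma2f^2\Big).
$$
Along the boundary we write $k(t)=\partial_yu(t,c(t)+)$ and $a(t)=a(t,c(t))$. If $a(t)>0$, we set $M(t)=-\gamma k(t)\partial_yf(t,c(t))/a(t)$. Adding one constant to $f,g,V$ changes none of $u,v,a,k,M$. Direct computation gives
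\begin{equation}\label{vz}
v=z+\gamma fu+\frac\gamma2u^2,\qquad v+\frac\gamma2u^2=z+\gamma gu .
\end{equation}
The equations on $\C$ say that $\A g=\A h=0$. With $\beta_1=\A f$ and $\beta_2=-a-\gamma f\A f$, the equations and boundary conditions in Definition \ref{def} are therefore equivalent to
\begin{equation}\label{FBP}
\left\{
\begin{split}
&-\A u=\beta_1,\quad -\A z=\beta_2\qquad\text{for }y>c(t),\\
&u=z=0,\quad \partial_yu=k,\quad\partial_yz=-\gamma fk\qquad\text{at }y=c(t)+ .
\end{split}
\right.
\end{equation}
Where the solution is smooth, $v$, $\partial_yv$ and $\partial_tv$ vanish on the boundary, so
\begin{equation}\label{vyy}
\frac12\partial_{yy}v(t,c(t)+)=a+\gamma k\,\partial_yf+\frac\gamma2k^2 .
\end{equation}

Let $\tau_\C$ be the first time, from $t$ on, at which $(s,Y_s)\notin\C$. By It\^o's formula, $g$ and $h$ are the expectations of $f$ and $f-\frac\gamma2f^2$ at $\tau_\C$, and thus $V=J(\cdot\,;\tau_\C)$. Fix $l_1,l_2>0$. Let $\tau^\varepsilon$ be the exit time of $X_s-X_t$ from the window $(-l_1\varepsilon,l_2\varepsilon)$, capped at $(t+\varepsilon)\wedge T$. The deviation $\tau_\C^{\varepsilon,\nu}$ stops with constant intensity $\nu\ge0$ until $\tau^\varepsilon$, and from then on at the first time outside $\C$. As in \cite[Section 4]{dz}, the solution is an {\it equilibrium} if
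\begin{equation}\label{equil}
\liminf_{\varepsilon\to0}\frac{J(t,x;\tau_\C)-J(t,x;\tau_\C^{\varepsilon,\nu})}{\E_{t,x}[\tau^\varepsilon-t]}\ge0\qquad\text{for all $t<T$, $x$ and $\nu$}
\end{equation}
for the centered window $l_1=l_2=1$. For $\kappa>0$, consider the boundary condition
\begin{equation}
a(t)\ge\kappa\gamma k(t)^2\qquad\text{for all }t<T. \tag{$B_\kappa$}
\end{equation}

\begin{lemma}\label{lem_window}
A regular threshold solution is an equilibrium if and only if it satisfies $(B_{1/4})$. It satisfies \eqref{equil} for all $l_1,l_2>0$ if and only if it satisfies $(B_{1/2})$.
\end{lemma}
\begin{proof}
Off the boundary, It\^o's formula for $g$ and $h$ shows, as in \cite[Theorem 4.1]{dz}, that the quotient in \eqref{equil} tends to $\nu(v+\frac\gamma2u^2)\ge0$ above the curve and to $a\ge0$ below it. On the boundary, let $p\in(0,1)$ be the fraction of the window on the continuation side. We show in Appendix \ref{app_window} that
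\begin{equation}\label{window}
\lim_{\varepsilon\to0}\frac{J(t,x;\tau_\C)-J(t,x;\tau_\C^{\varepsilon,\nu})}{\E_{t,x}[\tau^\varepsilon-t]}=(1-p)\Big(a(t)-\frac p2\gamma k(t)^2\Big).
\end{equation}
Take $p=1/2$ for the first assertion and let $p\uparrow1$ for the second.
\end{proof}

The centered case is due to \cite{cl,dz}. Indeed, the one-sided values of $\A V$ on the boundary are $\frac\gamma2(\partial_yf+k)^2$ and $\frac\gamma2|\partial_yf|^2-a$. Inequality \cite[(8)]{dz} bounds their sum by $\gamma(\partial_yf+k/2)^2$, and this is $(B_{1/4})$.

Both main proofs compare a solution with a smooth reference solution, whose quantities carry the superscript $0$. To {\it center at $t_0$} means to use the backward time $s=t_0-t$, to replace $y$ by $y-c^0(t)$, and to add a constant to the reward so that $f(0,0)=0$. Then $c^0\equiv0$ and $\A=-\partial_s+\frac12\partial_{yy}+\mu\partial_y$, with a new drift of the same class. We write $a_0,k_0,M_0$ for the reference values at $t_0$, and $\omega=-\gamma\partial_yf(0,0)$. By the definition of $M$ and by \eqref{FBP},
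\begin{equation}\label{center}
\omega k_0=M_0a_0,\qquad \partial_yz^0(0,0+)=0,\qquad\partial_{yy}z^0(0,0+)=2a_0 .
\end{equation}

\section{Branching for Extended HJB Equation}
We first solve the problem obtained by magnifying \eqref{FBP} at the center. Let $\phi$ be the standard normal density. Define $H_{-1}=\phi$ and
$$
H_n(\xi)=\frac1{\Gamma(n+1)}\int_0^\infty x^n\phi(x+\xi)\,dx\quad(\operatorname{Re}n\ge0),\qquad R_n=\frac{H_{n-1}}{H_n}.
$$
Integration by parts gives $H_n'=-H_{n-1}$ and $H_n''+\xi H_n'=nH_n$. Hence $s^{n/2}H_n(\pm y/\sqrt s)$ solves the heat equation $\partial_s=\frac12\partial_{yy}$, and
\begin{equation}\label{rec}
R_n(\alpha)R_{n+1}(\alpha)=n+1+\alpha R_{n+1}(\alpha).
\end{equation}
By Lemma \ref{key}, for every $M>1$ there is a unique $\alpha=\alpha(M)$ with
$$
R_2(\alpha)=MR_0(\alpha).
$$
It depends smoothly on $M$ and has the sign of $2-M$. Put $K(M)=R_0(\alpha)R_1(\alpha)=1+\alpha R_1(\alpha)$, so that $K>0$ and $K(2)=1$. For $y\ge\alpha\sqrt s$ define
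$$
\hat u=y-\alpha\sqrt s\,\frac{H_1(y/\sqrt s)}{H_1(\alpha)},\qquad
\hat z=y^2-\alpha^2s\,\frac{H_2(y/\sqrt s)}{H_2(\alpha)} .
$$
These functions have the initial values $y$ and $y^2$ on $y>0$. By \eqref{rec}, they satisfy
\begin{equation}\label{profile}
\left\{
\begin{split}
&(\partial_s-\tfrac12\partial_{yy})\hat u=0,\quad(\partial_s-\tfrac12\partial_{yy})\hat z=-1\qquad\text{for }y>\alpha\sqrt s,\\
&\hat u=\hat z=0,\quad\partial_y\hat u=K,\quad\partial_y\hat z=MKy\qquad\text{at }y=\alpha\sqrt s .
\end{split}
\right.
\end{equation}
The next lemma will give the obstacle inequality.

\begin{lemma}\label{lem_pos}
Let $M>1$, $M\neq 2$. Then $Z:=\hat z-My\hat u+(M-1)\hat u^2\ge0$ and $\hat u\ge\min\{1,K\}(y-\alpha\sqrt s)$. If $M<2$, then $K\ge1/(M-1)$.
\end{lemma}
\begin{proof}
By scaling, take $s=1$. We have $\hat u'=1+\alpha e(y)$, where $e=H_0/H_1(\alpha)$ decreases to zero. So $\hat u'$ lies between $K$ and $1$, which gives the bound on $\hat u$. From \eqref{profile}, $Z(\alpha)=Z'(\alpha)=0$ and
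$$
\tfrac12(Z''+yZ')-Z=S:=(\hat u'-1)\big((M-1)\hat u'-1\big)=e\,\big[\alpha(M-2)+(M-1)\alpha^2e\big].
$$
The bracket decreases to the negative number $\alpha(M-2)$. Thus there is $y_*\ge\alpha$ with $S\ge0$ on $[\alpha,y_*)$ and $S\le0$ on $[y_*,\infty)$. On $[\alpha,y_*]$, integrating twice with the factor $\exp(y^2/2)$ gives a Volterra equation for $Z$ with non-negative kernel and source, so $Z\ge0$. On $(y_*,\infty)$ the equation excludes a negative minimum. Moreover $Z(\infty)=0$, because the terms in $y^2$ cancel. Hence $Z\ge0$ everywhere. Finally, $S(\alpha)=Z''(\alpha)/2\ge0$. For $M<2$ we have $K>1$, so this means $(M-1)K\ge1$.
\end{proof}

\begin{theorem}\label{thm_branch}
Under Assumption \ref{ass}, let $(V^0,g^0)$ be a threshold solution that is nondegenerate on a compact interval $I$, with $M^0>1$ and $M^0\ne2$ on $I$. Then there is $\delta>0$ with the following property. For any $t_1<t_0$ in $I$ with $t_0-t_1\le\delta$, there is a threshold solution $(V,g)$ on $[t_1,T]$ that equals $(V^0,g^0)$ for $t\ge t_0$ and is smooth on compact subintervals of $[t_1,t_0)$. For $t_1\le t<t_0$, it satisfies $V>f$ above its boundary, and
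\begin{equation}\label{asym}
\begin{split}
c(t)&=c^0(t)+\alpha(M^0(t_0))\sqrt{t_0-t}+O(t_0-t),\\
k(t)&=K(M^0(t_0))\,k^0(t_0)+O(\sqrt{t_0-t}).
\end{split}
\end{equation}
The errors are uniform in $t_0$, and $c(t)$ is continuous in $(t,t_0)$.
\end{theorem}

\begin{proof}
Extend the reference data smoothly in time beyond $I$. The equations below are of Volterra type, so the extension does not affect them on $I$. Center at $t_0$, and write $\alpha=\alpha(M_0)\ne0$ and $k_*=K(M_0)k_0$.

{\it Step 1. Reduction to integral equations.} The fundamental solution of $-\A$ has the form
$$
G(s,y;r,x)=\frac1{\sqrt{s-r}}\,\phi\Big(\frac{y-x}{\sqrt{s-r}}\Big)Q(s,y,r,x),\qquad r<s .
$$
By Girsanov's theorem (compare \cite{rogers}), $Q$ is the product of $e^{\Theta(r,x)-\Theta(s,y)}$ and the expectation of $\exp(-\int_r^s[\frac12(\mu^2+\partial_y\mu)-\partial_s\Theta])$ along a Brownian bridge from $(r,x)$ to $(s,y)$. Here $\Theta(s,y)=\int_0^y\mu(s,x)dx$. After scaling the bridge to unit length, this expression is smooth in $(s,y,r,x,\sqrt{s-r})$ and even in the last argument. Thus $Q$ is smooth up to $r=s$. Also $Q(s,y,s,y)=1$ and $Q\le Ce^{C(|x|+|y|)}$.

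Put $(U^0_1,U^0_2)=(u^0,z^0)$, which vanish for $y\le0$, and $(\omega_1,\omega_2)=(1,-\gamma f)$. Given a curve $c$ with $c(0)=0$ and a density $k$, define on the whole line
\begin{equation}\label{pot}
\begin{split}
U_i(s,y)=U_i^0(s,y)&+\frac12\int_0^sG(s,y;r,0)\,\omega_i(r,0)k^0(r)\,dr\\
&-\frac12\int_0^sG(s,y;r,c(r))\,\omega_i(r,c(r))k(r)\,dr\\
&-\int_0^s\!\int_0^{c(r)}G(s,y;r,x)\beta_i(r,x)\,dx\,dr .
\end{split}
\end{equation}
The inner integral is oriented. The functions $U_i$ are continuous, equal $U_i^0$ at $s=0$, and satisfy
\begin{equation}\label{dist}
-\A U_i=\beta_i1_{\{y>c(s)\}}-\tfrac12\omega_ik\,\delta_{c(s)}
\end{equation}
in distributions. In particular, $\partial_yU_i$ jumps by $\omega_ik$ across the curve. We will find $c$ and $k$, smooth for $s>0$, such that
\begin{equation}\label{eqs}
F_1:=\partial_yU_1(s,c(s)-)=0,\qquad \tilde F:=(\partial_yU_2+\gamma f\partial_yU_1)(s,c(s)-)=0 .
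\end{equation}
Below the curve, $U_i$ then solves $\A U_i=0$, has zero initial and Neumann data, and decays at $-\infty$. It vanishes there by the maximum principle and Hopf's lemma. Consequently $(u,z)=(U_1,U_2)$ solves \eqref{FBP}.

{\it Step 2. The equations as a smooth map.} For $\varepsilon>0$ and $\q=(q_1,q_2)\in C([0,1];\R^2)$ near the constant $\q_*=(\alpha,k_*)$, set
$$
\eta=\sqrt s=\varepsilon\zeta,\qquad c(s)=\varepsilon\int_0^\zeta q_1,\qquad k(s)=q_2(\zeta),\qquad 0\le\zeta\le1 .
$$
Write $r=\theta^2s$. Let $B$ and $\bar q$ be the averages of $q_1$ over $[0,\zeta]$ and $[\theta\zeta,\zeta]$. Then
$$
c(s)=\eta B,\qquad c(s)-c(r)=\eta(1-\theta)\bar q,\qquad s-r=\eta^2(1-\theta^2),\qquad dr=2\eta^2\theta\,d\theta .
$$
We claim that $\tilde F=O(\eta)$, and that $F_1$ and $F_2:=d\tilde F/d\eta$ have the form
\begin{equation}\label{form}
\int_0^1\Lambda\big(\varepsilon\zeta,\theta,B,\bar q,\q(\zeta),\q(\theta\zeta)\big)\frac{d\theta}{\sqrt{1-\theta}} .
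\end{equation}
Here and below $\Lambda$ denotes a function whose derivatives of all orders in $t_0$ and in the arguments other than $\theta$ are jointly continuous, up to $\eta=0$ and for $\theta\in[0,1]$. There are three kinds of terms.

(a) {\it Terms containing $U_i^0$ or $k^0$.} Since $B$ stays away from zero, the point $(s,c(s))$ remains on one side of $y=0$, and $\phi(B/\sqrt{1-\theta^2})$ vanishes to infinite order at $\theta=1$. These terms contribute $\Lambda(\eta,B)$ to $F_1$. By $f(0,0)=0$ and \eqref{center}, they contribute $\eta\Lambda(\eta,B)$ to $\tilde F$. The claim follows from $\eta\,dB/d\eta=q_1(\zeta)-B$.

(b) {\it The layer on $c$.} By the jump relation for single layer potentials \cite[Chapters 5 and 8]{friedman}, it contributes
$$
-\frac12k(s)-\frac12\int_0^s\partial_yG\;k(r)\,dr\qquad\text{and}\qquad
-\frac\gamma2\int_0^s\partial_yG\,\big[f(s,c(s))-f(r,c(r))\big]k(r)\,dr
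$$
to $F_1$ and $\tilde F$ respectively. The jump terms cancel in $\tilde F$. The kernel is
$$
\partial_yG(s,c(s);r,c(r))=\frac{1}{\eta^2\sqrt{1-\theta^2}}\;\phi\Big(\bar q\sqrt{\tfrac{1-\theta}{1+\theta}}\Big)\Big[-\frac{\bar q}{1+\theta}Q+\eta\,\partial_yQ\Big],
$$
which settles $F_1$. The increment of $f$ is $\eta(1-\theta)$ times a smooth function of $(\eta,\theta,B,\bar q)$. So the kernel in $\tilde F$ is $\eta^{-1}\sqrt{1-\theta}$ times a smooth function of these four variables, and it vanishes at $r=s$. We differentiate it with $r$ fixed, using
$$
\eta\frac{d\theta}{d\eta}=-\theta,\qquad \eta\frac{d\bar q}{d\eta}=\frac{q_1(\zeta)-\bar q}{1-\theta}.
$$
The result is $\eta^{-2}(1-\theta)^{-1/2}\Lambda$, as required. No derivative of $k$ is needed.

(c) {\it The volume potential.} The substitution $x=c(s)-w\sqrt{s-r}$ gives
$$
\int_0^{c(r)}\partial_yG\,\beta_i\,dx=\frac1{\sqrt{s-r}}\int_{\bar q\sqrt{(1-\theta)/(1+\theta)}}^{B/\sqrt{1-\theta^2}}\phi(w)\big[-wQ+\sqrt{s-r}\,\partial_yQ\big]\beta_i\,dw .
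$$
Both contributions therefore have the form $\eta\int_0^1\Lambda(\eta,\theta,B,\bar q)(1-\theta)^{-1/2}d\theta$. The variable $\bar q$ enters only through the lower limit. At that limit the bracket contains a factor $\sqrt{1-\theta}$, so $\partial_{\bar q}\Lambda$ is $1-\theta$ times a function of the same class. We differentiate with $\theta$ fixed, using
$$
\eta\frac{d\bar q}{d\eta}=\frac{q_1(\zeta)-\theta q_1(\theta\zeta)}{1-\theta}-\bar q ,
$$
and again obtain \eqref{form}.

It follows that $F=(F_1,F_2)$ is a smooth map of $(\varepsilon,t_0,\q)$ into $C([0,1];\R^2)$, up to $\varepsilon=0$, and that \eqref{eqs} is equivalent to $F=0$.

{\it Step 3. Invertibility of the linearization.} At $\varepsilon=0$, $F$ is the map associated with $s=\zeta^2$ and the frozen data
$$
\mu=0,\quad\beta_1=0,\quad\beta_2=-a_0,\quad\omega_2=\omega y,\quad U_1^0=k_0y^+,\quad U_2^0=a_0(y^+)^2 .
$$
By \eqref{center} and \eqref{profile}, the pair $(k_0\hat u,a_0\hat z)$, extended by zero, solves \eqref{dist} for these data and $\q=\q_*$. Uniqueness for the Cauchy problem identifies it with $(U_1,U_2)$. Thus $F(0,t_0,\q_*)=0$.

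By \eqref{form} and Fubini's theorem, the derivative of $F$ in $\q$ at this point is
$$
(L\q)(\zeta)=L_0\q(\zeta)+\int_0^1L_1(\theta)\q(\theta\zeta)\,d\theta,
$$
with a constant matrix $L_0$ and an integrable matrix function $L_1$. In the variable $-\log\theta$, such operators compose by convolution on the half-line. We use the Paley-Wiener theorem \cite[Chapter 2, Theorem 4.1]{gls} in the following form. If $L_0$ is invertible, and so is $\hat L(j)=L_0+\int_0^1L_1(\theta)\theta^jd\theta$ for all $\operatorname{Re}j\ge0$, then $L$ has an inverse of the same form. That inverse is bounded on $C([0,1];\R^2)$.

To compute $\hat L$, let $j>0$ be real and $n=j+1$. Vary the curve in the direction $c_1s^{n/2}$ and the density in the direction $k_1s^{j/2}$, so that $\q$ varies by $(nc_1,k_1)\zeta^j$. For $s>0$, the potentials are smooth up to the curve from either side, jointly with the variation parameter. This follows by flattening the curve, subtracting a function that carries the jumps up to any given order, and applying interior estimates.

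By \eqref{pot}, the variations $\dot U_1,\dot U_2$ solve the heat equation off the curve, decay as $y\to\pm\infty$, and are parabolically homogeneous of degrees $n$ and $n+1$. At $s=1$, $\dot U_1$ is therefore a multiple of $H_n(y)$ on the right and of $H_n(-y)$ on the left. The same holds for $\dot U_2$ with $n+1$ in place of $n$. Write $R_n=R_n(\alpha)$, let $[\,\cdot\,]$ be the right limit minus the left limit at $y=\alpha$, and put
$$
P_n=\frac{R_n(-\alpha)}{R_n(\alpha)+R_n(-\alpha)},\qquad d_i=\partial_y\dot U_i(1,\alpha-).
$$
Solving for the two multiples gives
$$
d_1=-P_n\big([\partial_y\dot U_1]+R_n[\dot U_1]\big),\qquad d_2=-P_{n+1}\big([\partial_y\dot U_2]+R_{n+1}[\dot U_2]\big).
$$
The unperturbed functions vanish on the left. On the right, \eqref{profile} gives at $(1,\alpha)$
$$
\partial_yU_1=k_*,\quad\partial_{yy}U_1=-\alpha k_*,\quad\partial_yU_2=\omega\alpha k_*,\quad\partial_{yy}U_2=2a_0-\omega\alpha^2k_* .
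$$
Differentiating the identities $[U_i]=0$ and $[\partial_yU_i]=\omega_ik$ on the varied curve, we get
\begin{align*}
[\dot U_1]&=-k_*c_1,&[\partial_y\dot U_1]&=k_1+\alpha k_*c_1,\\
[\dot U_2]&=-\omega\alpha k_*c_1,&[\partial_y\dot U_2]&=\omega\alpha(k_1+\alpha k_*c_1)+(\omega k_*-2a_0)c_1 .
\end{align*}
Since $\omega k_*=a_0R_1R_2=2a_0+a_0\alpha R_2$, this yields
\begin{align*}
d_1&=-P_n\big(k_1+(\alpha-R_n)k_*c_1\big),\\
d_2&=-P_{n+1}\big(\omega\alpha\big(k_1+(\alpha-R_{n+1})k_*c_1\big)+a_0\alpha R_2c_1\big).
\end{align*}
Moving the evaluation point in \eqref{eqs} adds nothing, because $U_i=0$ on the left. So the variation of $F$ is $(d_1,\,n(d_2-\omega\alpha d_1))\zeta^j$, and
\begin{equation}\label{symbol}
\det\hat L(j)=a_0\alpha R_2\,P_nP_{n+1}\,\big(R_1(R_{n+1}-R_n)-1\big),\qquad n=j+1 .
\end{equation}
By analyticity and continuity, \eqref{symbol} holds for all $\operatorname{Re}j\ge0$. Lemma \ref{key} shows that it has no zero there. Letting $j\to\infty$ along the integers gives $\det L_0=-a_0\alpha R_2/4\ne0$. Hence $L$ is invertible.

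{\it Step 4. Existence and smoothness of the curve.} The implicit function theorem gives, for $0\le\varepsilon\le\varepsilon_0$, a unique zero $\q_\varepsilon$ of $F$ in a small ball around $\q_*$, depending smoothly on $(\varepsilon,t_0)$. By compactness of $I$, the radius and $\varepsilon_0$ can be chosen independent of $t_0$. We now use the parameter trick of \cite{angenent}. For $\theta\in[0,1]$, \eqref{form} shows that $\q_\varepsilon(\theta\,\cdot)$ is a zero for the parameter $\theta\varepsilon$, and it lies in the same ball. Thus $\q_\varepsilon(\theta)=\q_{\theta\varepsilon}(1)$, which is smooth in $\theta$. So $c$ and $k$ are smooth functions of $(\sqrt s,t_0)$, and \eqref{asym} follows. By Step 1 and Schauder estimates, $(u,z)$ solves \eqref{FBP} and is smooth up to the curve for $s>0$.

{\it Step 5. The inequalities.} Define $v$ by \eqref{vz}, and put $g=f+u$ and $V=f+v$. The inequality $a\ge0$ holds for $y\le0$ by assumption. It holds between $0$ and $c(s)$ for small $s$, since $a_0>0$. It remains to prove $v>0$ for $y>c(s)$.

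Let $y\ge\xi_0\sqrt s$, with $\xi_0$ large and $s\le1$. From \eqref{pot} and $|c(r)|\le C\sqrt s$,
$$
|u-u^0|\le C\sqrt s\,e^{Cy-y^2/4s},\qquad |z-z^0|\le Cs\,e^{Cy-y^2/4s}.
$$
Also $|f|+|u^0|\le Cye^{Cy}$ in this region. By \eqref{vz}, $|v-v^0|\le Cy^2e^{Cy-y^2/4s}$. In view of \eqref{nondeg}, we can fix $\xi_0$ so that $v\ge v^0/2>0$ there.

For the region $c(s)\le y\le\xi_0\sqrt s$, consider $\eta^{-1}u(\eta^2s',\eta y')$ and $\eta^{-2}z(\eta^2s',\eta y')$ as $\eta\to0$. By \eqref{pot}, they converge locally uniformly to $k_0\hat u$ and $a_0\hat z$. For $s'\in[1/2,1]$, the rescaled curves and coefficients converge with all derivatives. After flattening the curves, boundary Schauder estimates give convergence in $C^2$ at $s'=1$ on bounded intervals, up to the boundary. The rescaled $v$ therefore converges in $C^2$ to
$$
a_0(\hat z-M_0y'\hat u)+\frac\gamma2k_0^2\hat u^2=a_0Z+\Big(a_0(1-M_0)+\frac\gamma2k_0^2\Big)\hat u^2 .
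$$
The last coefficient is positive by \eqref{nondeg} and \eqref{vyy}. By Lemma \ref{lem_pos}, the limit is at least a positive multiple of the squared distance to the boundary. Both the rescaled $v$ and its limit vanish there together with their first derivatives. Hence $v>0$ on $c(s)<y\le\xi_0\sqrt s$ for small $s$. All estimates are uniform in $t_0\in I$, which completes the proof.
\end{proof}

We now give an explicit model. Let $\gamma=1$ and $T\ge2\pi$, and let the reward be $-X_\tau$, so that the agent times a purchase. With $s=T-t$, let $Y$ be a Brownian motion and $X_t=\chi(t,Y_t)$, where
\begin{equation}\label{model}
\chi(t,y)=y+\frac s2-\E\big[\big((y+W_s)^-\big)^2\big]+\psi(t,y),\qquad\psi(t,y)=\frac s{2T}\,\frac{y^2}{1+y^2}.
\end{equation}

\begin{theorem}\label{thm_example}
In the model \eqref{model}, the coefficients $b,\sigma$ of $X$ are continuous, smooth for $t<T$, and Lipschitz in $x$ uniformly in $t$, with $\sigma\ge1$. Thus \cite[Assumption 2.1]{dz} holds. Moreover:
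\begin{enumerate}
\item On every interval $[t_1,T]$, however short, there is a continuum of regular threshold solutions with $V>f$ on $\C$.
\item Let $1/4\le\kappa<1/2$, and let $T$ be sufficiently large, depending on $\kappa$. There is $\bar c>0$ such that every number in $[0,\bar c]$ is the initial threshold $c(0)$ of a regular threshold solution on $[0,T]$ that satisfies $(B_\kappa)$ and $V>f$ on $\C$. These solutions are equilibria. They coincide on $[T/2,T]$, and their initial values $V(0,\cdot)$ are pairwise different.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $m(t,y)=\E[(y+W_s)^-]$. For $y\le0$ we have $m\ge\max\{|y|,\sqrt{s/(2\pi)}\}$ and $|\partial_y\psi|\le|y|$. For $y\ge0$ we have $\partial_y\psi\ge0$. Hence
$$
\partial_y\chi=1+2m+\partial_y\psi\ge1+m,\qquad|\partial_{yy}\chi|\le3,\qquad\A\chi=-\tfrac12+\A\psi .
$$
Since $\sigma=\partial_y\chi$ and $b=\A\chi$ at $x=\chi(t,y)$, the assertions on the coefficients follow.

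Here $f=-\chi$. Define $V^0=g^0=f$ for $y\le0$, and
$$
g^0=-y,\qquad V^0=f+\psi\qquad\text{for }y>0 .
$$
These functions are continuous because $\chi(t,0)=0$, and they equal $f$ at time $T$. For $y>0$ we have $\A g^0=0$ and $\A V^0=\frac12=\frac12|\partial_yg^0|^2$. For $y\le0$,
$$
a=\tfrac12|\partial_y\chi|^2-\tfrac12+\A\psi\ge m-\frac{|y|}{4T}-\frac s{2T}\ge0,
$$
since each subtracted term is at most $m/2$. Thus $(V^0,g^0)$ is a regular threshold solution with $c^0\equiv0$ and $v^0=\psi$ for $y>0$. On its boundary,
$$
k^0=\sqrt{\frac{2s}\pi},\qquad a^0=k^0+\Big(\frac12+\frac\pi{4T}\Big)(k^0)^2,\qquad M^0=\frac{1+k^0}{1+(\frac12+\frac\pi{4T})k^0}\in(1,2).
$$
It satisfies $(B_{1/2})$ and is nondegenerate on each compact subinterval of $[0,T)$. The first assertion follows from Theorem \ref{thm_branch}, by fixing $t_1$ and varying $t_0$.

As $T\to\infty$, we have $M^0(0)\to2$ and hence $K(M^0(0))\to1$. Take $T$ so large that $\kappa K(M^0(0))^2<1/2$, and apply Theorem \ref{thm_branch} with $t_1=0$ and $I=[0,T/2]$. As $t_0\downarrow0$, \eqref{asym} gives, uniformly in $t\in[0,t_0)$,
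$$
\frac{a(t)}{k(t)^2}\longrightarrow\frac{a^0(0)}{K(M^0(0))^2\,k^0(0)^2}>\kappa .
$$
For small $t_0$ the branch therefore satisfies $(B_\kappa)$, and it is an equilibrium by Lemma \ref{lem_window}. Its initial threshold $c(0)$ is positive, is continuous in $t_0$, and tends to zero with $t_0$. So it takes every value in some interval $(0,\bar c]$. Finally, $V(0,\cdot)$ determines $c(0)$, since $V(0,y)>f(0,y)$ exactly when $y>c(0)$.
\end{proof}

\begin{remark}
Linear changes of time and of the unit of reward preserve $(B_\kappa)$. Examples as in part 2 therefore exist for every $T>0$ and $\gamma>0$. Because $V\ge f$, the agent also cannot gain in these equilibria by stopping immediately.
\end{remark}

\section{Uniqueness for Extended HJB Equation}
We turn to conditions that prevent branching. In the next theorem only the reference solution has to be smooth.

\begin{theorem}\label{thm_unique}
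Under Assumption \ref{ass}, let $I=[t_1,t_0]\subset[0,T)$, and let $(V^0,g^0)$ and $(V,g)$ be threshold solutions on $[t_1,T]$ that coincide at time $t_0$. Suppose that $(V^0,g^0)$ is smooth on $I$, with $a^0>0$ and $M^0<2$ on $I$. Then the solutions coincide on $I$, provided that one of the following holds:
\begin{enumerate}
\item[(a)] $M^0<1$ on $I$;
\item[(b)] $-\gamma k(t)\partial_yf(t,c(t))\le2a(t)$ on $I$;
\item[(c)] $c$ is H\"older continuous on $I$ with an exponent greater than $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose not. Replace $t_0$ by the smallest $t$ such that the solutions coincide on $[t,t_0]$, and center there. Put $\delta=\delta(s)=\max_{[0,s]}|c|$. The curve and the data at $s=0$ determine $g$ and $h$, so $\delta(s)>0$ for all $s>0$. All asymptotic symbols below refer to $s\to0$.

In case (c), $u$ solves a Dirichlet problem with smooth initial data in a domain of parabolic class $H_{1+\epsilon}$. Its gradient is then continuous up to the boundary, including the initial corner \cite[Chapters IV and V]{lieberman}. Thus $k(s)\to k_0$, and the inequality in (b) holds for small $s$ because $M_0<2$. Only small $s$ will be used, so it suffices to treat (a) and (b).

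{\it Step 1. A barrier.} Extend $u^0,z^0$ from $y\ge0$ to $y<0$ by their second order Taylor polynomials in $y$, and call the extensions $\tilde u,\tilde z$. Fix a small $s$ and a constant $|\ell|\le1$, and put
$$
N=z+\gamma\ell u,\qquad\tilde N=\tilde z+\gamma\ell\tilde u,\qquad D=\tilde N-N .
$$
We consider $D$ on $\{0\le r\le s,\ y\ge c(r)\}$. It vanishes at $r=0$ and equals $\tilde N$ on the curve. By \eqref{FBP} and $\tilde N(r,0)=0$, there is $C_0$ with
$$
|\A D|\le C_0\delta1_{\{y<0\}},\qquad|\tilde N(r,y)-\tilde N(s,y)|\le C_0\delta(s-r)\quad\text{for }|y|\le\delta .
$$
We claim that the following holds for a constant $C_1$ independent of $s$ and $\ell$. If a polynomial $\Pi$ satisfies
\begin{equation}\label{Pi}
\begin{split}
&\Pi\le\tilde N(s,\cdot)\ \text{on }c([0,s]),\qquad\Pi\le0\ \text{on }[0,\delta],\\
&\Pi''\ge C_1(\delta+|\Pi'|)\ \text{on }[-\delta,\delta],\qquad\Pi'(\delta)<-C_1\delta\sqrt s,
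\end{split}
\end{equation}
then
\begin{equation}\label{barrier}
D(s,y)\ge\Pi(y\wedge\delta)-C_1\delta\sqrt s\,(y-\delta)^+\qquad\text{for }y\ge c(s).
\end{equation}
The same is true with $(-D,-\tilde N)$ in place of $(D,\tilde N)$.

To see this, let $w$ be the bounded solution of $\A w=-1$ on $y>\delta$ with zero initial and boundary values, and put $w=0$ for $y\le\delta$. It is an expected exit time, and comparison with a Brownian motion with constant drift gives $0\le w\le C\sqrt s\,(y-\delta)^+$ for $r\le s$. Set
$$
\underline D(r,y)=\Pi(y\wedge\delta)-C_0\delta\big(s-r+w(r,y)\big).
$$
Then $\underline D\le D$ on the curve and at $r=0$, and $\A\underline D=0$ for $y>\delta$. If $C_1$ is large, then $\A\underline D\ge C_0\delta$ for $|y|<\delta$, and $\partial_y\underline D$ jumps upward at $y=\delta$. The comparison principle gives $D\ge\underline D$, and \eqref{barrier} follows.

We will choose $\ell=f(s,0)+\vartheta\big(f(s,c(s))-f(s,0)\big)+o(\delta)$ with $\vartheta\in\{\frac12,1\}$. Since $\partial_y\tilde N(s,0)=\gamma(\ell-f(s,0))k^0(s)$, \eqref{center} then gives, uniformly for $|y|\le\delta$,
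\begin{equation}\label{Nexp}
\partial_{yy}\tilde N(s,y)=2a_0+o(1),\qquad\partial_y\tilde N(s,y)=a_0\big(2y-\vartheta M_0c(s)\big)+o(\delta).
\end{equation}

{\it Step 2. The bound $c(s)\ge-o(\delta(s))$.} Otherwise there is $\epsilon_0>0$ with $c(s)\le-\epsilon_0\delta$ along a sequence $s\to0$. By continuity, choose $y_*\in(c(s),c(s)+\delta^2)$ such that $\ell:=g(s,y_*)$ is within $\delta^2$ of $f(s,c(s))$. Since $(s,y_*)\in\C$, the second identity in \eqref{vz} gives $N(s,y_*)>0$.

Now \eqref{Nexp} holds with $\vartheta=1$. As $M_0<2$, we get $\partial_y\tilde N(s,y_*)\le-\epsilon\delta$ for a fixed $\epsilon\in(0,a_0)$. Put
$$
\Pi(y)=\tilde N(s,y_*)+\partial_y\tilde N(s,y_*)(y-y_*)+\frac\epsilon8(y-y_*)^2 .
$$
On $[-\delta,\delta]$ we have $\Pi\le\tilde N(s,\cdot)$ and $-C\delta\le\Pi'\le-\epsilon\delta/2$. In particular, $\Pi\le\Pi(0)\le0$ on $[0,\delta]$. So \eqref{Pi} holds for small $s$, and \eqref{barrier} gives $D(s,y_*)\ge\tilde N(s,y_*)$. This says $N(s,y_*)\le0$, a contradiction.

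{\it Step 3. Contradiction at a running maximum.} There are times $s\to0$ with $|c(s)|=\delta(s)$. By Step 2, at these times $c(s)=\delta$ and $c([0,s])\subset[-o(\delta),\delta]$. Take $\vartheta=1$ if $M_0<1$, and $\vartheta=1/2$ otherwise, so that $\vartheta M_0<1$. Let $\ell=f(s,0)+\vartheta(f(s,\delta)-f(s,0))$ and $\epsilon=a_0(1-\vartheta M_0)/2$. By \eqref{Nexp}, for $y\in c([0,s])$,
$$
\tilde N(s,\delta)-\tilde N(s,y)=(\delta-y)\big[a_0\big((1-\vartheta M_0)\delta+y\big)+o(\delta)\big]\ge\epsilon\delta(\delta-y).
$$
Hence the polynomial
$$
\Pi(y)=-\tilde N(s,\delta)+\frac\epsilon2\delta(\delta-y)+\frac\epsilon4(\delta-y)^2
$$
lies below $-\tilde N(s,\cdot)$ on $c([0,s])$. This set contains $0$, and $\Pi$ decreases on $[-\delta,\delta]$. So $\Pi$ satisfies \eqref{Pi} for $-\tilde N$ when $s$ is small. The inequality \eqref{barrier} for $-D$ is an equality at $y=\delta$, and therefore $\partial_yD(s,\delta+)\le C_1\delta\sqrt s$. Together with \eqref{FBP} and \eqref{Nexp}, this yields
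\begin{equation}\label{slope}
-\gamma(1-\vartheta)\big(f(s,\delta)-f(s,0)\big)k(s)=\partial_yN(s,\delta+)\ge a_0(2-\vartheta M_0)\delta-o(\delta).
\end{equation}
If $M_0<1$, the left side is zero, which is impossible. If $1\le M_0<2$, then (b) applies and $\partial_yf(0,0)\ne0$. The left side equals $-\frac\gamma2k(s)\partial_yf(s,\delta)\,\delta\,(1+o(1))$, which is at most $a_0\delta+o(\delta)$. This contradicts \eqref{slope}, because $2-M_0/2>1$.
\end{proof}

\begin{theorem}\label{thm_select}
Under Assumption \ref{ass}, let $(V^0,g^0)$ be a threshold solution that is nondegenerate on $I=[t_1,t_0]$ and satisfies $(B_{1/2})$. Let $(V,g)$ be a regular threshold solution on $[t_1,T]$ that satisfies $V\ge f$ and $(B_{1/2})$. If the two solutions coincide at time $t_0$, then they coincide on $I$. The statement becomes false if $1/2$ is replaced by any smaller positive constant.
\end{theorem}
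\begin{proof}
Since $v\ge0$, the right side of \eqref{vyy} is non-negative. With $(B_{1/2})$, this gives
$$
-\gamma k\,\partial_yf\le a+\frac\gamma2k^2\le2a,
$$
which is condition (b). For the reference solution the first inequality is strict by \eqref{nondeg}, so $M^0<2$. Theorem \ref{thm_unique} applies. The last assertion follows from part 2 of Theorem \ref{thm_example}, with $I=[0,T/2]$ and the reference solution used in its proof.
\end{proof}

\section{Further Discussions}
\subsection{Infinite Horizon Case}
Branching also occurs in the standard time-homogeneous example. Let $dX_t=\mu_0X_tdt+\sigma_0X_tdW_t$ on $(0,\infty)$, with $\sigma_0>0$, reward $X_\tau$ and $X_\infty=0$. Assume $\rho=2\mu_0/\sigma_0^2\in(0,1/2)$. The stationary equilibrium of \cite[Section 4.2]{cl} and \cite[Section 5.1]{dz} sells at the level $x_*=2\rho/(\gamma(1-\rho))$. In the coordinate $x=x_*e^{-\sigma_0y}$, it has $c^0\equiv0$ and, for $y>0$,
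$$
g^0=xe^{\rho\sigma_0y},\qquad V^0=x\Big(\frac{\rho}{1-\rho}e^{(2\rho-1)\sigma_0y}+\frac{1-2\rho}{1-\rho}e^{\rho\sigma_0y}\Big).
$$
We consider threshold solutions on $[0,\infty)$, and replace the terminal condition by the requirement that $(V,g)=(V^0,g^0)$ for all large $t$. Such solutions still satisfy $V=J(\cdot\,;\tau_\C)$. Our other arguments involve only compact time intervals, so they apply unchanged.

\begin{theorem}\label{thm_gbm}
If $0<\rho<1/3$, the stationary solution is the only such threshold solution. If $1/3<\rho<1/2$, there is a continuum of others that are regular, satisfy $V>f$ on $\C$, and are not equilibria.
\end{theorem}
\begin{proof}
As a function of $y$, the ratio $V^0/x$ has value $1$ and slope $0$ at the origin, and its second derivative is bounded below by a positive constant on $y\ge0$. On the boundary,
$$
\partial_yf=-\sigma_0x_*,\qquad k^0=\rho\sigma_0x_*,\qquad a^0=\frac\gamma4(1+\rho)\sigma_0^2x_*^2,\qquad M^0=\frac{4\rho}{1+\rho}.
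$$
So the solution is nondegenerate. If $\rho<1/3$, then $M^0<1$ and Theorem \ref{thm_unique}(a) applies. If $1/3<\rho<1/2$, then $1<M^0<4/3$, and Theorem \ref{thm_branch} with $t_1=0$ gives a branch for every small $t_0>0$. By \eqref{asym} and Lemma \ref{lem_pos},
$$
\lim_{t\uparrow t_0}\frac{a(t)}{\gamma k(t)^2}=\frac{1+\rho}{4\rho^2K(M^0)^2}\le\frac{(1+\rho)(M^0-1)^2}{4\rho^2}=\frac{(3\rho-1)^2}{4\rho^2(1+\rho)}<\frac14,
$$
since $0<3\rho-1<\rho$. By Lemma \ref{lem_window}, the branch is not an equilibrium.
\end{proof}

In particular, the boundary inequality in \cite[Theorem 4.2]{dz} does not follow from the variational inequalities, smooth fit and $V\ge f$.

\subsection{Regularization and Discrete Time Approximation}
A usual way to prove convergence of an approximation is to show that every limit point solves the limiting equation, and then to invoke uniqueness. By Theorem \ref{thm_example}, the second step is unavailable for \eqref{VI} under \cite[Assumption 2.1]{dz}, even on short horizons. On general horizons it remains unavailable if one adds smooth fit, $V\ge f$ and the equilibrium property. This concerns the entropy regularization and the discrete time scheme of \cite{dz}, as well as the penalization of \cite{ly}. It does not show that these approximations diverge. Theorem \ref{thm_unique} identifies additional estimates that would prevent a threshold limit from leaving a smooth solution with $a>0$ and $M<2$: either the one-sided bound (b) on the kink of $g$, or a H\"older bound on the boundary with exponent above $1/2$.

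\section{Conclusions}
The extended HJB equation for MV stopping, even with the boundary inequality that guarantees equilibrium, can have a continuum of solutions on a finite horizon. For nondegenerate one-dimensional threshold solutions, branching begins when the index $M$ exceeds one. To exclude it among regular solutions with $V\ge f$, the constant in the boundary inequality must be raised from $1/4$ to exactly $1/2$, which amounts to allowing deviations on intervals that are not centered.

We have not treated the borderline values $M=1$ and $M=2$, stopping regions with several boundary curves, or branching at the terminal time itself. We also have not determined which solution of Theorem \ref{thm_example}, if any, is selected by vanishing regularization.

\begin{thebibliography}{99}
\bibitem{angenent} S.~B. Angenent, {\it Nonlinear analytic semiflows}, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990), pp.~91--107.
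\bibitem{bjork} T.~Bj\"ork, M.~Khapko, and A.~Murgoci, {\it Time-Inconsistent Control Theory with Finance Applications}, Springer, 2021.
\bibitem{breiman} L.~Breiman, {\it First exit times from a square root boundary}, in Proc. Fifth Berkeley Sympos. Math. Statist. Probab., Vol.~II, Part~2, 1967, pp.~9--16.
\bibitem{cl} S.~Christensen and K.~Lindensj\"o, {\it On time-inconsistent stopping problems and mixed strategy stopping times}, Stochastic Process. Appl., 130 (2020), pp.~2886--2917.
\bibitem{dz} Y.~Dong and H.~Zheng, {\it Extended HJB equation for mean-variance stopping problem: Vanishing regularization method}, arXiv:2510.24128, 2025.
\bibitem{friedman} A.~Friedman, {\it Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.
\bibitem{gh} R.~Gianni and J.~Hulshof, {\it The semilinear heat equation with a Heaviside source term}, European J. Appl. Math., 3 (1992), pp.~367--379.
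\bibitem{gls} G.~Gripenberg, S.-O. Londen, and O.~Staffans, {\it Volterra Integral and Functional Equations}, Cambridge University Press, 1990.
\bibitem{hz} Y.-J. Huang and Z.~Zhou, {\it Optimal equilibria for time-inconsistent stopping problems in continuous time}, Math. Finance, 30 (2020), pp.~1103--1134.
\bibitem{lieberman} G.~M. Lieberman, {\it Second Order Parabolic Differential Equations}, World Scientific, 1996.
\bibitem{ly} X.~Luo and X.~Yu, {\it Local $W^{2,1}_p$ convergence of penalization for time-inconsistent stopping problems}, arXiv:2610.06997, 2026.
\bibitem{pp} J.~L. Pedersen and G.~Peskir, {\it Optimal mean-variance selling strategies}, Math. Financ. Econ., 10 (2016), pp.~203--220.
\bibitem{peskir} G.~Peskir, {\it A change-of-variable formula with local time on curves}, J. Theoret. Probab., 18 (2005), pp.~499--535.
\bibitem{rogers} L.~C.~G. Rogers, {\it Smooth transition densities for one-dimensional diffusions}, Bull. London Math. Soc., 17 (1985), pp.~157--161.
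\bibitem{strotz} R.~H. Strotz, {\it Myopia and inconsistency in dynamic utility maximization}, Rev. Econom. Stud., 23 (1955), pp.~165--180.
\end{thebibliography}

\appendix
\section{Proof of \eqref{window}}\label{app_window}
We adapt the local time computation of \cite{cl,dz} to a general window. Start at $(t,c(t))$ and normalize $f(t,c(t))=0$, so that $J(t,x;\tau_\C)=0$. Rescale time by $\varepsilon^{-2}$ and $Y-c$ by $\varepsilon^{-1}$. Since $c$ is smooth to the right of $t$, the rescaled process converges to a Brownian motion, and the window converges to an interval $(-e_1,e_2)$ with $e_2/(e_1+e_2)=p$. The rescaled exit times have bounded moments of all orders. The Brownian exit formulas give
\begin{gather*}
\E[\tau^\varepsilon-t]\sim e_1e_2\varepsilon^2,\qquad
\E\int_t^{\tau^\varepsilon}1_{\{Y_r<c(r)\}}dr\sim(1-p)e_1e_2\varepsilon^2,\\
\big(\E[(Y_{\tau^\varepsilon}-c(\tau^\varepsilon))^+]\big)^2\sim p(1-p)e_1e_2\varepsilon^2 .
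\end{gather*}
The Poisson clock rings before $\tau^\varepsilon$ with probability $O(\varepsilon^2)$, and $f,g,h$ are $O(\varepsilon)$ until $\tau^\varepsilon$. By the strong Markov property,
$$
J(t,x;\tau_\C^{\varepsilon,\nu})=\E[h(\tau^\varepsilon,Y_{\tau^\varepsilon})]+\frac\gamma2\big(\E[g(\tau^\varepsilon,Y_{\tau^\varepsilon})]\big)^2+O(\varepsilon^3).
$$
Since $g=f+u$ and $\E[f(\tau^\varepsilon,Y_{\tau^\varepsilon})]=O(\varepsilon^2)$,
$$
\E[g(\tau^\varepsilon,Y_{\tau^\varepsilon})]=k(t)\,\E[(Y_{\tau^\varepsilon}-c(\tau^\varepsilon))^+]+O(\varepsilon^2).
$$
For $h$ we use the It\^o-Tanaka formula on curves \cite{peskir}. Within the window, $\A h=0$ above the curve and $\A h=\beta_2=-a(t)+O(\varepsilon)$ below it. By \eqref{FBP}, the jump of $\partial_yh$ at time $r$ is $-\gamma f(r,c(r))k(r)=O(r-t)$. The local time up to $\tau^\varepsilon$ is $O(\varepsilon)$ in $L^2$, so its contribution is $O(\varepsilon^3)$ by the Cauchy-Schwarz inequality. Hence
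$$
J(t,x;\tau_\C^{\varepsilon,\nu})=\Big(-(1-p)a(t)+\frac\gamma2p(1-p)k(t)^2\Big)e_1e_2\varepsilon^2+o(\varepsilon^2),
$$
which is \eqref{window}.

\section{A Key Lemma on Hermite Functions}
\begin{lemma}\label{key}
Let $\alpha\in\R$.
\begin{enumerate}
\item $H_n(\alpha)\ne0$ for $\operatorname{Re}n\ge0$. For $\operatorname{Re}n\ge1$,
$$
R_n(\alpha)+R_n(-\alpha)\ne0\qquad\text{and}\qquad|R_{n+1}(\alpha)-R_n(\alpha)|<\frac1{R_1(\alpha)} .
$$
\item As $n\to\infty$ along the integers, $R_{n+1}(\alpha)-R_n(\alpha)\to0$ and $R_n(\alpha)\sim\sqrt n$.
\item $R_2/R_0$ is a decreasing diffeomorphism of $\R$ onto $(1,\infty)$, with value $2$ at $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $H_n$ has Gaussian decay at $+\infty$, and $H_n(\xi)\sim|\xi|^n/\Gamma(n+1)$ at $-\infty$. Consider the diffusion with generator $\partial_{\xi\xi}+\xi\partial_\xi$, started at $\xi>\alpha$, and let $\tau$ be its hitting time of $\alpha$. The diffusion tends to $+\infty$ on $\{\tau=\infty\}$. Optional stopping gives
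$$
H_n(\xi)=H_n(\alpha)\,\E_\xi[e^{-n\tau};\tau<\infty],\qquad\operatorname{Re}n\ge0 .
$$
As $H_n$ is analytic and not identically zero, $H_n(\alpha)\ne0$. For $\operatorname{Re}n\ge1$, the behavior at $\pm\infty$ shows that $H_n(\xi)$ and $H_n(-\xi)$ are independent solutions of the same equation. Their Wronskian does not vanish, which means $R_n(\alpha)+R_n(-\alpha)\ne0$. The representation also gives
\begin{equation}\label{ratio}
\Big|\frac{H_n(\xi)}{H_n(\alpha)}\Big|<\frac{H_0(\xi)}{H_0(\alpha)}\le\frac{\phi(\xi)}{\phi(\alpha)},\qquad\xi>\alpha,\quad\operatorname{Re}n\ge1,
\end{equation}
where the last inequality holds because $H_0(\xi)/\phi(\xi)=\int_0^\infty e^{-x\xi-x^2/2}dx$ decreases.

The differential equations imply $\big((H_nH_{n+1}'-H_n'H_{n+1})/\phi\big)'=H_nH_{n+1}/\phi$. Integrating over $(\alpha,\infty)$, we obtain
$$
R_{n+1}(\alpha)-R_n(\alpha)=\int_\alpha^\infty\frac{\phi(\alpha)}{\phi(\xi)}\,\frac{H_n(\xi)}{H_n(\alpha)}\,\frac{H_{n+1}(\xi)}{H_{n+1}(\alpha)}\,d\xi .
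$$
By \eqref{ratio}, the modulus of the integrand is strictly less than $H_0(\xi)/H_0(\alpha)$, whose integral is $1/R_1(\alpha)$. This proves the first part. Dominated convergence gives $R_{n+1}-R_n\to0$, and then \eqref{rec} and $R_n>0$ give $R_n\sim\sqrt n$.

Finally, \eqref{rec} shows that $R_0-\alpha=1/R_1$ and that $R_2(0)=2R_0(0)$. Hence
$$
\Big(\log\frac{R_2}{R_0}\Big)'=(R_2-R_1)-(R_0-\alpha)=R_2-R_1-\frac1{R_1}<0 .
$$
As $\alpha\to+\infty$, $H_n(\alpha)\sim\phi(\alpha)\alpha^{-n-1}$, so $R_2/R_0\to1$. As $\alpha\to-\infty$, $R_2\sim2/|\alpha|$ and $R_0\sim\phi(\alpha)$, so $R_2/R_0\to\infty$.
\end{proof}

\end{document}
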